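# Degrees of Freedom and Minimax Risk in Arbitrary Multivariate Normal Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference for nonnested dependent regressions and for non-monotone missing data has been obtained by imposing lattice conditional independence (LCI) restrictions on the covariance matrix. This paper determines what is possible without them. The mean of an $n\times p$ normal data matrix may range over an *arbitrary* linear subspace, and no bound is placed on the covariance matrix $\Sigma$ or its condition number. Each such model has $p$ *degrees of freedom* $\nu_1\le\dots\le\nu_p$, defined by ranks. The minimax Stein risk for $\Sigma$ is finite if and only if $\nu_1\ge p$, and this criterion extends to every acyclic digraph model. Once $\nu_1/p$ exceeds an absolute constant, the risk is of exact order $p\sum_k1/\nu_k$. If also $\nu_1\ge n/2$, the minimax cost of not knowing $\Sigma$ when estimating the mean is of exact order $p/n$ times the distance from the model to the nearest MANOVA model. All constants are absolute, and the model need *not* provide a Wishart error matrix.

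## 1. Introduction: Linear Models Without a Lattice.

Let $Y$ be an $n\times p$ matrix, $p\ge2$, with independent normal rows and a common unknown positive definite covariance matrix $\Sigma$. A *linear model* asserts that $\mu:=EY$ lies in a given subspace $\mathcal U\subseteq\mathbb R^{n\times p}$, of dimension $d$. In a *MANOVA model*, $\mathcal U=W^p$: every column of $\mu$ ranges over the same subspace $W\subseteq\mathbb R^n$. The residuals then give a Wishart matrix with $n-\dim W$ degrees of freedom, and the exact minimax risk for $\Sigma$ was found by James and Stein (1961).

Many familiar models are not of this form. Examples are the seemingly unrelated regressions (SUR) of Zellner (1962), regressions that share coefficients across equations, and samples with missing entries, where each missing entry is given a free mean. An exact theory is available for the *totally ordered* models of Andersson, Marden, and Perlman (1993). Outside this class even a bivariate likelihood can be multimodal (Drton and Richardson (2004)).

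Andersson and Perlman [AP] (1991, 1994) restored explicit inference by imposing an LCI model on $\Sigma$, chosen to fit the design; see also Drton, Andersson, and Perlman (2006). Andersson, Madigan, Perlman, and Triggs [AMPT] (1997) identified the LCI models with the models of transitive acyclic digraphs (ADGs). Decision theory under such restrictions was developed by Konno (2001) and Sun and Sun (2006). The restrictions are dictated by the design, however, and the population need not obey them. This leaves the original question open: *how well can $\Sigma$ and $\mu$ be estimated when they are dropped?*

The closest earlier results that we know are of three kinds. For SUR, Kurata and Kariya (1996) bound the covariance of Zellner's estimator by a design-free multiple of the optimal covariance, and Rothenberg (1984) gives asymptotic expansions for estimators of this type. Jain and Tewari (2015) give finite-sample upper bounds for random designs, including shared coefficients. For missing data, Cai and Zhang (2016) obtain minimax rates over bounded classes of structured covariance matrices. None of these determines the minimax risk of a given design over all $\Sigma$.

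In Section 2 we attach to every $\mathcal U$ integers $\nu_1\le\dots\le\nu_p$. The smallest is
$$\nu:=\nu_1=n-\max_{v\in\mathbb R^p}\dim\{\mu v\mid\mu\in\mathcal U\},$$
the least number of residual degrees of freedom among the univariate models for $Yv$. We show that the minimax Stein risk $R(\mathcal U)$ is finite exactly when $\nu\ge p$. Theorem 4.1 proves a graphical form of this criterion for all ADG models.

The main result, Theorem 5.1, states that
$$R(\mathcal U)\asymp p\sum_{k=1}^p\frac1{\nu_k}\qquad\text{if }\nu\ge C_0p,$$
and that the minimax relative error in spectral norm is of order $\sqrt{p/\nu}$. Thus one can estimate $\Sigma$ as if a Wishart matrix with $\nu$ degrees of freedom were available, even when the columns of the members of $\mathcal U$ span all of $\mathbb R^n$.

For the mean, the minimax risk with known $\Sigma$ is $d$. Theorem 6.1 shows that if also $\nu\ge n/2$, the increase caused by not knowing $\Sigma$ is of order $p\Delta(\mathcal U)/n$. Here $\Delta(\mathcal U)$ is the number of dimensions that must be added to or removed from $\mathcal U$ to reach a MANOVA model. This is a quantitative counterpart of Kruskal's (1968) criterion for least squares to be efficient. Section 7 evaluates these quantities for SUR and missing data and gives explicit rate-optimal estimators for both.

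We do not find the best constants, the rate for $p\le\nu<C_0p$, or the rate for the mean when $\nu<n/2$. The estimator for a general $\mathcal U$ is not claimed to be computable in polynomial time.

Throughout, $c,C,C_0,C_1$ are positive absolute constants, and $\asymp$ means equality up to such constants. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $I\otimes A$ is the operator $Y\mapsto YA$. Standard results (A1)–(A5) are collected in the Appendix.

## 2. The Degrees of Freedom of a Linear Model.

For $V\in\mathbb R^{p\times k}$ write $\mathcal UV:=\{\mu V\mid\mu\in\mathcal U\}\subseteq\mathbb R^{n\times k}$.

**Definition 2.1.** Let $s_0:=0$ and $s_k:=\max\{\dim\mathcal UV\mid V\in\mathbb R^{p\times k}\}$. For $1\le k\le p$ set
$$r_k:=s_k-s_{k-1},\qquad \nu_k:=n-r_k,\qquad m_k:=\nu_1+\dots+\nu_k=nk-s_k.$$
The $\nu_k$ are the *degrees of freedom* of $\mathcal U$.

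The maximum $s_k$ is attained by almost every $V$, so it can be computed as the rank of one randomly chosen matrix. It is unchanged when $\mathcal U$ is replaced by $\mathcal UG$ with $G$ invertible.

Fix a basis $v_1,\dots,v_p$ of $\mathbb R^p$ such that, for each $k$, any $k$ of its vectors attain $s_k$. For $A\subseteq[p]:=\{1,\dots,p\}$ let $\mathcal U_A:=\{\mu\in\mathcal U\mid\mu v_i=0,\ i\in A\}$. Then $\dim\mathcal U_A=d-s_{|A|}$, so $W_k:=\mathcal U_{[k-1]}v_k$ has dimension $r_k$.

The next lemma is a form of the generic initial degeneration of commutative algebra (cf. Eisenbud (1995), §15.9). Its proof uses an argument of Flanders (1962).

**Lemma 2.1.** (i) $\mathcal U_{[k]}w\subseteq W_k$ for every $w\in\mathbb R^p$. Hence $W_1\supseteq\dots\supseteq W_p$ and $\nu_1\le\dots\le\nu_p$.

(ii) Let $G_\varepsilon:=(\varepsilon v_1,\varepsilon^2v_2,\dots,\varepsilon^pv_p)$. As $\varepsilon\to0$, $\mathcal UG_\varepsilon$ converges to the totally ordered model $\mathcal U^\circ:=W_1\times\dots\times W_p$.

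**Proof.** (i) Define $T_t\mu:=(\mu v_1,\dots,\mu v_{k-1},\mu(v_k+tw))$ on $\mathcal U$. Then $\operatorname{rank}T_t\le s_k=\operatorname{rank}T_0$. If $\mu\in\mathcal U_{[k]}$, the matrix $(0,\dots,0,\mu w)$ lies in the range of $T_t$ for all $t\ne0$. Were it outside the range of $T_0$, the rank of $T_t$ would exceed $s_k$ for small $t\neq 0$. So it lies in that range, which means that $\mu w\in W_k$.

(ii) If $\mu\in\mathcal U_{[k-1]}$, then $\varepsilon^{-k}\mu G_\varepsilon$ tends to the matrix with $k$-th column $\mu v_k$ and all other columns zero. These limits span $\mathcal U^\circ$, whose dimension is $d$. ∎

**Definition 2.2.** Set
$$\Delta(\mathcal U):=\min_{W\subseteq\mathbb R^n}\big[\dim(\mathcal U+W^p)-\dim(\mathcal U\cap W^p)\big],\qquad g:=\sum_{k\le p/2}(r_k-r_{p+1-k}).$$

**Lemma 2.2.** $g\le\Delta(\mathcal U)\le13g$.

**Proof.** For a subspace $W$ put $w:=\dim W$ and $a:=d-\dim(\mathcal U\cap W^p)$. The bracket in Definition 2.2 equals $pw-d+2a$. Let $h:=\lfloor p/2\rfloor$. Since $s_k\le kw+a$, we have $g=s_h+s_{p-h}-d\le pw-d+2a$. This is the first inequality.

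For the second, suppose first that $p=2$ and take $W=W_1$. By Lemma 2.1(i), $W^p\supseteq\mathcal U_{\{1\}}\oplus\mathcal U_{\{2\}}$. Thus $a\le d-2r_2=g$, while $pw-d=g$.

Now let $p\ge3$ and $k:=\lfloor p/3\rfloor$. Let $W_A$ be the span of all columns of members of $\mathcal U_A$. Applying Lemma 2.1(i) with $A$ listed first gives $r_{|A|+1}\le\dim W_A\le r_{|A|}$ for $0<|A|<p$. Take disjoint $A,B$ of size $k$ and put $W:=W_A+W_B$. Since $W^p\supseteq\mathcal U_A+\mathcal U_B$ and $\mathcal U_A\cap\mathcal U_B=\mathcal U_{A\cup B}$,
$$a\le2s_k-s_{2k}\le g.$$
Put $b:=r_{p+1-k}$. Since $W_{A\cup B}\subseteq W_A\cap W_B$,
$$w\le2r_k-r_{2k+1}\le b+2(r_k-b).$$
Monotonicity of the $r_j$ gives $k(r_k-b)\le g$ and $pb-d\le g$. As $p\le5k$, it follows that $pw-d\le11g$. ∎

## 3. Totally Ordered Models and Lower Bounds.

Stein's loss is $L(\hat\Sigma,\Sigma):=\operatorname{tr}\Sigma^{-1}\hat\Sigma-\log\det\Sigma^{-1}\hat\Sigma-p$. Estimators $\hat\Sigma$ may take any positive semidefinite value. Write $\|M\|_\Sigma^2:=\operatorname{tr}M\Sigma^{-1}M'$.

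**Definition 3.1.** With infima over all estimators and suprema over all $\mu\in\mathcal U$ and all $\Sigma$,
$$R(\mathcal U):=\inf\sup EL(\hat\Sigma,\Sigma),\qquad R_{\rm op}(\mathcal U):=\inf\sup E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|^2,$$
$$R_{\rm mean}(\mathcal U):=\inf\sup E\|\hat\mu-\mu\|_\Sigma^2.$$

These risks are the same for $\mathcal U$ and $\mathcal UG$. By (A1) it suffices to consider *invariant* procedures, for which $\hat\Sigma$ and $Y-\hat\mu$ depend only on $y:=O'\operatorname{vec}Y$. Here the columns of $O$ form an orthonormal basis of $\mathcal U^\perp$. We may then take $\mu=0$.

Let $\hat\mu_\Sigma$ be the projection of $Y$ onto $\mathcal U$ in the norm $\|\cdot\|_\Sigma$. It is independent of $y$, and $Y-\hat\mu_\Sigma=E_\Sigma[Y\mid y]$. Hence, with $z:=Y-\hat\mu$,
$$E\|\hat\mu-\mu\|_\Sigma^2-d=E\|\hat\mu-\hat\mu_\Sigma\|_\Sigma^2=E\|z-E_\Sigma[Y\mid y]\|_\Sigma^2.\tag{3.1}$$

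**Lemma 3.1.** Let $\pi$ be a prior for $\Sigma$ under which $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ have finite moments of all orders. The Bayes risk among invariant procedures is a lower semicontinuous function of $\mathcal U$ for Stein's loss, for the last loss in (3.1), and for any bounded loss not involving $\mathcal U$.

**Proof.** Along a convergent sequence of subspaces, choose convergent orthonormal bases $O$ of $\mathcal U^\perp$ and $O_1$ of $\mathcal U$. The densities of $y$ converge pointwise, hence in $L^1$. This settles the bounded case.

In the other two cases the Bayes risk is $\int\inf_a\Phi(y,a)\,dy$, where $\Phi\ge0$ is the $\pi$-integral of loss times density. For Stein's loss, $\Phi=\operatorname{tr}Sa-\alpha\log\det a+\gamma$ with $S>0$ and $\alpha>0$. For (3.1), write $\operatorname{vec}z=Oy+O_1a$; then $\Phi$ is a strictly convex quadratic in $a$. For each $y$ the coefficients converge, by dominated convergence, and in both cases the infimum is continuous in the coefficients. Fatou's lemma completes the proof. ∎

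**Theorem 3.1.** If $\nu\ge p$, then
$$R(\mathcal U)\ge\frac p{12}\sum_k\frac1{\nu_k},\qquad R_{\rm mean}(\mathcal U)-d\ge\frac{pg}{3n},\qquad R_{\rm op}(\mathcal U)\ge c\,\frac p\nu .$$

**Proof.** By Lemmas 2.1 and 3.1 it suffices to bound Bayes risks for $\mathcal U^\circ$. After a rotation of $\mathbb R^n$, $y$ consists of the entries $Y_{tk}$ with $t\le\nu_k$. Call these entries *observed*.

Fix $1\le h<p$ and put $q:=p-h$. Let $x_t\in\mathbb R^q$ consist of the last $q$ entries of row $t$. Define the prior by
$$x_t\sim N(0,I),\qquad Y_{tk}=\beta_k'x_t+e_{tk}\quad(k\le h),\qquad\beta_k\sim N(0,\tau^2I),$$
where the $e_{tk}$ are standard normal and the $x_t,e_{tk},\beta_k$ are independent. If $k\le h$ and $Y_{tk}$ is observed, so is all of $x_t$. Therefore, given $y$, the $\beta_k$ are independent and normal, with covariances
$$\Gamma_k=\Big(\tau^{-2}I+\sum_{t\le\nu_k}x_tx_t'\Big)^{-1}.$$
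Moreover $\det\Sigma=1$, and the quadratic form of $\Sigma^{-1}$ at $(u,w)\in\mathbb R^h\times\mathbb R^q$ is
$$|w|^2+\sum_{k\le h}(u_k-\beta_k'w)^2.\tag{3.2}$$

*Stein's loss.* By (3.2), (A5), and Jensen's inequality, the Bayes risk is
$$E\log\det E[\Sigma^{-1}\mid y]=E\log\det\Big(I+\sum_{k\le h}\Gamma_k\Big)\ge q\log\Big(1+\sum_{k\le h}\frac1{\nu_k+\tau^{-2}}\Big).$$
Take $h=\lfloor p/2\rfloor\ge p/3$ and let $\tau\to\infty$. The last sum tends to a limit between $\frac13\sum_{k\le p}1/\nu_k$ and $\frac12$, which gives the first bound.

*The mean.* Let $(u,w)$ be row $t$ of $z$, and let $x_t^\circ$ be $x_t$ with its unobserved entries replaced by zero. Since $z$ agrees with $Y$ in the observed entries, $w'x_t^\circ=|x_t^\circ|^2$.

If $k\le h$ and $t>\nu_k$, then $E_\Sigma[Y_{tk}-\beta_k'x_t\mid y]=0$. So the pair $(t,k)$ contributes $(u_k-\beta_k'w)^2$ to the loss in (3.1). For any real $\alpha$, its posterior expectation is at least
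$$w'\Gamma_kw\ge2\alpha|x_t^\circ|^2-\alpha^2(x_t^\circ)'\Gamma_k^{-1}x_t^\circ.$$
Take $\alpha=1/(\nu_k+\tau^{-2})$. Since $x_t$ is independent of $\Gamma_k$, the right side has expectation $\alpha E|x_t^\circ|^2$. Summing over $t$ and $k$ and letting $\tau\to\infty$ gives
$$R_{\rm mean}(\mathcal U)-d\ge\sum_{k\le h<l}\frac{\nu_l-\nu_k}{\nu_k}.$$
For $h=\lfloor p/2\rfloor$ we have $g=\sum_k|\nu_k-\nu_{h+1}|$, so this is at least $hg/n$.

*Spectral loss.* Take $h=1$ and $\tau=1$. Let $\hat\beta$ be the coefficient vector, computed from $\hat\Sigma$, for the regression of the first variable on the others. If the relative spectral error $\epsilon$ is at most $\frac12$, then $|\hat\beta-\beta_1|\le\epsilon/(1-\epsilon)$. Hence always $4\epsilon^2\ge\min(1,|\hat\beta-\beta_1|^2)$, which is a bounded loss. By (A3), $\Gamma_1\ge(c/\nu)I$ with probability at least $\frac12$. A normal distribution gives no ball more mass than the ball of equal radius about its mean. So the Bayes risk for this bounded loss is at least $cp/\nu$. ∎

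## 4. A Graphical Characterization of Finite Risk.

Let $D$ be an ADG on $[p]$, with families $\mathrm{fa}(i):=\mathrm{pa}(i)\cup\{i\}$. Its normal Markov model consists of the $\Sigma$ for which
$$\Sigma^{-1}=\sum_iw_iw_i',\qquad w_i\text{ supported on }\mathrm{fa}(i).$$
Necessarily $w_i'\Sigma w_i=1$. Define $R(\mathcal U,D)$ as $R(\mathcal U)$, with the true $\Sigma$ restricted to this model. For $A\subseteq[p]$ let
$$\nu(A):=n-\max\{\dim\mathcal Uv\mid v\text{ supported on }A\}.$$

**Theorem 4.1.** $R(\mathcal U,D)<\infty$ if and only if $\nu(\mathrm{fa}(i))\ge|\mathrm{fa}(i)|$ for every $i$. In particular, $R(\mathcal U)<\infty$ if and only if $\nu\ge p$.

**Proof.** ("if"): Let $F(v):=\operatorname{dist}(Yv,\mathcal Uv)^2$. Let $\hat\Sigma$ maximize the determinant subject to $v'\hat\Sigma v\le F(v)$ for all $v$ supported on some family. Then
$$E\operatorname{tr}\Sigma^{-1}\hat\Sigma\le\sum_iE|(Y-\mu)w_i|^2=np.$$

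For a family $A$, let $Z_A$ consist of the columns $A$ of $Y-\mu$, multiplied by $\Sigma_{AA}^{-1/2}$. It is a standard normal matrix. Let $\mathcal U'$ be the corresponding image of $\mathcal U$, and set
$$\mathcal Z_A:=\{Z\in\mathbb R^{n\times|A|}\mid Zv\in\mathcal U'v\text{ for some }v\ne0\}.$$
This is a union of subspaces of codimension at least $\nu(A)\ge|A|$, indexed by a projective space of dimension $|A|-1$. So it is a semialgebraic set of positive codimension, and it is defined by a formula whose size depends only on $n$ and $p$. Put $\rho:=\min_A\operatorname{dist}(Z_A,\mathcal Z_A)$. By (A4), $E\log^+(1/\rho)$ is bounded uniformly in $(\mu,\Sigma)$.

For a unit vector $v$, a rank-one perturbation of norm $\operatorname{dist}(Z_Av,\mathcal U'v)$ moves $Z_A$ into $\mathcal Z_A$. It follows that $F(v)\ge\rho^2v'\Sigma v$ for every $v$ supported on a family. Thus $\rho^2\Sigma$ satisfies the constraints, and $-\log\det\Sigma^{-1}\hat\Sigma\le2p\log(1/\rho)$. The risk is therefore bounded.

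("only if"): Suppose that $\nu(\mathrm{fa}(i))\le|\mathrm{pa}(i)|$. Choose $v$ attaining the maximum that defines $\nu(\mathrm{fa}(i))$, with $i$-th coordinate 1. Let $G_\varepsilon$ be the identity matrix with column $i$ replaced by $v/\varepsilon$.

Consider the submodel in which the variables other than $i$ are independent standard normal, and variable $i$ has an arbitrary regression $\beta$ on its parents, with error variance $\sigma^2$. The map $\Sigma\mapsto G_\varepsilon'\Sigma G_\varepsilon$ is a bijection of this submodel. By Lemma 3.1 it suffices to exhibit arbitrarily large Bayes risks for a limit point of $\mathcal UG_\varepsilon$.

Such a limit contains every matrix whose $i$-th column lies in $\mathcal Uv$ and whose other columns vanish. So $y$ is a function of the other columns of $Y$ and of $\nu(\mathrm{fa}(i))$ orthonormal coordinates of column $i$. Let $\beta\sim N(0,\tau^2I)$, and let $\sigma^2$ equal $1$ or $s$ with equal probabilities. Given the other columns and $\sigma^2$, these coordinates are $N(0,\tau^2XX'+\sigma^2I)$, where $X$ almost surely has full row rank. Hence the two values of $\sigma^2$ become indistinguishable in total variation as $\tau\to\infty$.

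Put $\varphi(x):=x-1-\log x$. By the Cholesky decomposition, $L\ge\varphi(\hat\sigma^2/\sigma^2)$, where $\hat\sigma^2$ is the conditional variance of variable $i$ under $\hat\Sigma$. The minimax risk is therefore at least $\frac12\inf_a[\varphi(a)+\varphi(a/s)]$, which tends to infinity as $s\to0$. ∎

## 5. The Minimax Risk for the Covariance Matrix.

**Theorem 5.1.** There is an absolute constant $C_0$ such that every linear model with $\nu\ge C_0p$ satisfies
$$R(\mathcal U)\asymp p\sum_{k=1}^p\frac1{\nu_k},\qquad R_{\rm op}(\mathcal U)\asymp\frac p\nu.$$
A single invariant estimator attains both rates, and it satisfies
$$E\|(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})^{\pm1}-I\|^4\le C(p/\nu)^2.\tag{5.1}$$

The lower bounds were proved in Theorem 3.1. The estimator is built from the residual sums of squares of all the transformed data matrices $YV$.

For $V\in\mathbb R^{p\times k}$ let $Q_V$ be the orthogonal projection of $\mathbb R^{n\times k}$ onto $(\mathcal UV)^\perp$. Its rank is $m_k$ outside a null set of $V$, which we ignore. For symmetric $A$ define
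$$f_k(V):=\frac{\|Q_V(YV)\|_F^2}{m_k},\qquad e_k(V;A):=\frac{\operatorname{tr}Q_V(I\otimes V'AV)}{m_k}.$$
Both are homogeneous of degree two in $V$, and $Ef_k(V)=e_k(V;\Sigma)$. Also, $e_k(V;A)$ is linear in $A$ and is at least the smallest eigenvalue of $V'AV$.

The projection $Q_V$ may vary very rapidly with $V$, so we use averages over $V$ in place of suprema. For positive definite $\Gamma$ put
$$B_k(\Gamma):=\{V\in\mathbb R^{p\times k}\mid V'\Gamma V\le I\}.$$
Let $\|\cdot\|_{k,\Gamma}$ be the $L^{pk}$ norm under the uniform probability distribution on $B_k(\Gamma)$. Set
$$\delta_k:=\sqrt{pk/m_k},\qquad\eta_k:=(\delta_1+\dots+\delta_k)/k.$$
Both sequences are nonincreasing, $\eta_k\ge\delta_k$, and $k\eta_k$ is increasing. Hardy's inequality and the bound $m_k\ge\frac k2\nu_{\lceil k/2\rceil}$ give
$$\sum_k\eta_k^2\le4\sum_k\delta_k^2\le16p\sum_k1/\nu_k.\tag{5.2}$$

**The Estimation Algorithm.**

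Step 1: Let $N(u)$ be the $L^{2p}$ norm of $v\mapsto u'v$ under the uniform probability distribution on $\{v\in\mathbb R^p\mid f_1(v)\le1\}$. Choose $\Sigma_0>0$ to minimize
$$\sup_{u\ne0}\big|\log\big(N(u)^2/u'\Sigma_0^{-1}u\big)\big|.$$

Step 2: Choose a symmetric $\bar\Sigma$ to minimize
$$\max_k\ \delta_k^{-1}\|f_k-e_k(\cdot\,;\bar\Sigma)\|_{k,\Sigma_0}.$$

Step 3: Put $\hat\Sigma:=\bar\Sigma$ if $(4C_1)^{-1}\Sigma_0\le\bar\Sigma\le4C_1\Sigma_0$, and $\hat\Sigma:=\Sigma_0$ otherwise. The constant $C_1$ is that of Fact 1.

The norm in Step 1 is the support function of a centroid body in the sense of Lutwak and Zhang (1997). Averaging over directions in place of a union bound is also the idea of Catoni (2016).

Minimizers are chosen as measurable functions of $y$. Replacing $(Y,\mathcal U)$ by $((Y-\mu)G,\mathcal UG)$ carries each solution $\Gamma$ of each step to a solution $G'\Gamma G$. The bounds below hold for every choice of solutions. *We may therefore assume that $\mu=0$ and $\Sigma=I$.*

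**Fact 1.** Let $\kappa:=\max(\|\Sigma_0\|,\|\Sigma_0^{-1}\|)$. Then $P(\kappa>C_1t)\le t^{-\nu/16}$ for $t\ge1$.

**Proof.** Let $\omega$ be the uniform distribution on the unit sphere, and let $\zeta$ be the $L^{3p/2}(\omega)$ norm of $\max(f_1,1/f_1)$. For almost every unit vector $\theta$, $f_1(\theta)\sim\chi^2_\nu/\nu$. Since $\nu/4\ge3p/2$, Jensen's inequality, Fubini's theorem, and (A2) give $E\zeta^{\nu/4}\le C^{\nu/4}$.

In polar coordinates,
$$N(u)^{2p}=\frac{\int(u'\theta)^{2p}f_1^{-3p/2}\,d\omega}{3\int f_1^{-p/2}\,d\omega}.$$
The integral in the denominator lies between $\zeta^{-p/2}$ and $\zeta^{p/2}$. For $|u|=1$ the numerator is at most $\zeta^{3p/2}$. By the Cauchy–Schwarz inequality and (A2), it is at least
$$\Big(\int|u'\theta|^p\,d\omega\Big)^2\Big/\int f_1^{3p/2}\,d\omega\ \ge\ c^{2p}\zeta^{-3p/2}.$$
Thus $c/\zeta\le N(u)\le\zeta$. The criterion in Step 1 is then at most $2\log(\zeta/c)$ at $I$, and hence also at $\Sigma_0$. So $\kappa\le(\zeta/c)^4$, and Markov's inequality finishes the proof. ∎

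**Fact 2.** If $\phi$ is homogeneous of degree two, then $\|\phi\|_{k,\Sigma_0}$ and $\|\phi\|_{k,I}$ differ by a factor of at most $\kappa^2$.

**Proof.** Each of $B_k(\Sigma_0)$ and $B_k(I)$ lies in $\sqrt\kappa$ times the other, and fills at least a fraction $\kappa^{-pk}$ of that dilate. This fraction costs one factor $\kappa$ in the $L^{pk}$ norm. The dilation costs another. ∎

Fact 2 holds for each realization of the data, so $\Sigma_0$ need not be independent of the $f_k$.

**Fact 3.** Let $\xi:=\max_k\delta_k^{-1}\|f_k-e_k(\cdot\,;I)\|_{k,I}$. For $s\ge1$,
$$P\big(\xi>C(\sqrt s+s\delta_1)\big)\le2e^{-sp}.$$

**Proof.** For $V\in B_k(I)$, the difference $f_k(V)-e_k(V;I)$ is distributed as $m_k^{-1}\sum_{j\le m_k}a_j(Z_j^2-1)$, with $0\le a_j\le1$ and independent standard normal $Z_j$. By (A2), its $L^{spk}(P)$ norm is at most $C\delta_k(\sqrt s+s\delta_1)$. By Jensen's inequality and Fubini's theorem, the same bound holds for the $L^{spk}(P)$ norm of $\|f_k-e_k(\cdot\,;I)\|_{k,I}$. This variable exceeds $e$ times the bound with probability at most $e^{-spk}$. Now sum over $k$. ∎

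The next fact shows that the $k$-th statistic controls the $k$-th eigenvalue of the error, although the earlier eigenvalues may be much larger.

**Fact 4.** Let $A$ be symmetric, with $\|e_k(\cdot\,;A)\|_{k,I}\le\delta_k$ for all $k$. Let $\lambda_k^\pm$ be the $k$-th largest eigenvalue of $\pm A$. Then $\lambda_k^\pm\le36\eta_k$ for all $k$.

**Proof.** Assume $A\ne0$, and let $T>0$ be the largest of the ratios $\lambda_k^\pm/\eta_k$. Changing the sign of $A$ if necessary, choose $k$ with $\lambda:=\lambda_k^+=T\eta_k$. Then for every $i$,
$$\lambda_i^-\le T\eta_i\le\lambda\max(1,k/i).\tag{5.3}$$

Fix an orthonormal eigenbasis of $A$, and let $V_0$ consist of the $k$ leading eigenvectors. Let $A_-\ge0$ be the negative part of $A$. Then $A\ge\lambda V_0V_0'-A_-$ and $A_-V_0=0$.

Let $\Lambda$ be the matrix that multiplies the eigenvector belonging to $\lambda_i^-$ by $\sqrt{i/k}$ whenever $i<k$ and $\lambda_i^->0$, and fixes the other eigenvectors. Then, using (5.3),
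$$\|\Lambda\|\le1,\qquad\Lambda A_-\Lambda\le\lambda I,\qquad\det\Lambda\ge(k!/k^k)^{1/2}\ge e^{-k/2}.$$

Consider the matrices $V=(3V_0+\Lambda H)/4$ with $H\in B_k(I)$. They lie in $B_k(I)$ and fill a fraction $4^{-pk}(\det\Lambda)^k\ge(4\sqrt e)^{-pk}$ of it. For each of them, the singular values of $V_0'V$ are at least $\frac12$, and $V'A_-V\le(\lambda/16)I$. Hence $V'AV\ge(3\lambda/16)I$, and so $e_k(V;A)\ge3\lambda/16$. Therefore
$$\eta_k\ge\delta_k\ge\frac{3\lambda}{64\sqrt e}\ge\frac{T\eta_k}{36}.\qquad∎$$

**Proof of Theorem 5.1.** Put $A:=\bar\Sigma-I$. By Fact 2, the criterion in Step 2 is at most $\kappa^2\xi$ at $I$, and hence also at $\bar\Sigma$. The triangle inequality and a second use of Fact 2 give $\|e_k(\cdot\,;A)\|_{k,I}\le2\kappa^4\xi\delta_k$ for all $k$. By Fact 4 and (5.2),
$$\|A\|\le72\kappa^4\xi\sqrt{p/\nu},\qquad\|A\|_F^2\le C\kappa^8\xi^2\,p\sum_k1/\nu_k.\tag{5.4}$$

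Let $\mathcal E$ be the event that $\kappa\le2C_1$ and $\|A\|\le\frac12$. Apply Fact 1 with $t=2$, and Fact 3 with $s=c\nu/p$ for a small $c$; then $s\ge1$ if $C_0$ is large. Together with (5.4), this gives $P(\mathcal E^c)\le3e^{-c\nu}$.

On $\mathcal E$ we have $\hat\Sigma=I+A$, so $L\le\|A\|_F^2$ and $\|\hat\Sigma^{\pm1}-I\|\le2\|A\|$. Fact 3 implies $E\xi^4\le C$. Thus (5.4) gives the required bounds on $\mathcal E$.

Step 3 ensures that always $\|\hat\Sigma^{\pm1}\|\le C\kappa$, and hence $L\le Cp\kappa$. Fact 1 implies $E\kappa^8\le C$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cpe^{-c\nu}\le Cp/\nu$ to the Stein risk, and at most $Ce^{-c\nu}\le C/\nu^2$ to (5.1). ∎

**Corollary 5.1.** Along any sequence of linear models, with $n$ and $p$ varying arbitrarily, $R(\mathcal U)\to0$ if and only if $p\sum_k1/\nu_k\to0$.

**Proof.** Combine Theorems 3.1, 4.1, and 5.1. ∎

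## 6. The Cost of Not Knowing the Covariance Matrix.

**Theorem 6.1.** If $\nu\ge n/2$ and $n\ge Cp$, then
$$R_{\rm mean}(\mathcal U)-d\ \asymp\ \frac{p\,\Delta(\mathcal U)}n\ \asymp\ \frac{pg}n.$$

**Proof.** In view of Theorem 3.1 and Lemma 2.2, only the upper bound remains. We use cross-fitting (cf. Schick (1986)), with folds adapted to a subspace $W$ that attains $\Delta(\mathcal U)$.

Rotate $\mathbb R^n$ so that $W$ is a coordinate subspace. Divide the rows into four folds, each of size at most $\lceil n/4\rceil$. The rows outside fold $a$ follow a linear model whose smallest degree of freedom is at least $\nu-\lceil n/4\rceil\ge n/5$. Let $\hat\Sigma_a$ be the estimator of Theorem 5.1 for that model. Let $\hat\mu$ be the weighted least squares estimator that gives weight $\hat\Sigma_a^{-1}$ to the rows of fold $a$. This procedure is invariant.

Since $W^pG=W^p$, we may again take $\mu=0$ and $\Sigma=I$. Let $P$, $Q$, and $P_W$ be the orthogonal projections onto $\mathcal U$, $\mathcal U^\perp$, and $W^p$. Let $T_a$ multiply the rows of fold $a$ by $\hat\Sigma_a^{-1}-I$ and annihilate the other rows. Put $\Omega:=I+\sum_aT_a$ and $M_a:=PT_aQ$. Then, with the inverse taken on $\mathcal U$,
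$$\hat\mu-PY=(P\Omega P)^{-1}\sum_aM_aY,\qquad\|(P\Omega P)^{-1}\|\le\max_a\|\hat\Sigma_a\|.\tag{6.1}$$

Since $T_a$ commutes with $P_W$ and $PQ=0$,
$$M_a=\big((P-P_W)T_a-T_a(P-P_W)\big)Q.$$
Also $\|P-P_W\|_F^2=d+p\dim W-2\operatorname{tr}PP_W\le\Delta(\mathcal U)$. Hence
$$\|M_a\|_F^2\le4\Delta(\mathcal U)\|\hat\Sigma_a^{-1}-I\|^2.$$

Let $Q_a$ be the projection onto the members of $\mathcal U^\perp$ that vanish on fold $a$. By invariance, $\hat\Sigma_a$ is a function of $Q_aY$. Moreover $M_aQ_a=PT_aQ_a=0$. So, given $Q_aY$, the vector $M_aY=M_a(I-Q_a)Y$ is centered normal with total variance $\|M_a\|_F^2$. By (5.1),
$$E\|M_aY\|_F^4\le3E\|M_a\|_F^4\le C\big(p\Delta(\mathcal U)/n\big)^2.$$
The Cauchy–Schwarz inequality in (6.1) now gives $E\|\hat\mu-PY\|_F^2\le Cp\Delta(\mathcal U)/n$. Apply (3.1). ∎

**Remark 6.1.** Suppose the equations share their coefficients: $\mu=(X_1\beta,\dots,X_p\beta)$, with $\beta\in\mathbb R^d$ and $X_1$ of rank $d$. Then $\nu_1=n-d$, $\nu_2=\dots=\nu_p=n$, and $g=d$. If $n\ge\max(2d,Cp)$, then $R(\mathcal U)\asymp p^2/n$ and $R_{\rm mean}(\mathcal U)-d\asymp pd/n$, for every such design. For generic $X_i$, the unrestricted residuals vanish identically unless $n>pd$.

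## 7. Seemingly Unrelated Regressions and Missing Data.

In a SUR model, $\mathcal U=U_1\times\dots\times U_p$ for subspaces $U_i\subseteq\mathbb R^n$. Then
$$\nu(A)=n-\dim\sum_{i\in A}U_i.$$

**Remark 7.1.** Suppose the $U_i$ are distinct. An ADG leaves every equation its univariate degrees of freedom, $\nu(\mathrm{fa}(i))=n-\dim U_i$, exactly when $U_j\subset U_i$ for each arrow $j\to i$. The largest such ADG is the inclusion order of the $U_i$. It is transitive, and by Theorem 4.1 of [AMPT] its model is the LCI model used in [AP] (1994). Theorem 4.1 above gives the exact sample size needed for finite risk under any other ADG.

Suppose next that each $U_i$ is spanned by some members of one linearly independent list of regressors. Let regressor $t$ occur in $\ell_t$ equations. Then $\mathcal UV$ is a direct sum over the regressors, so $s_k=\sum_t\min(\ell_t,k)$. Consequently
$$\nu_k=n-\#\{t\mid\ell_t\ge k\},\qquad g=\sum_t\min(\ell_t,p-\ell_t).\tag{7.1}$$

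**Corollary 7.1.** Consider a normal sample with unknown mean and covariance and any fixed pattern of missing entries. Let $n_k$ be the number of cases with fewer than $k$ missing entries. If $n_1>C_0p$, the minimax Stein risk is of exact order $p\sum_k1/n_k$.

**Proof.** Let $U_i$ be spanned by the constant vector and the indicators of the cases that lack variable $i$. The invariant estimators in this SUR model are exactly the location-invariant functions of the observed entries. By (A1) the two problems have the same minimax risk. By (7.1), $\nu_k=n_k-1$. ∎

For SUR models, and hence for missing data, the integrals of Section 5 can be avoided. After a rotation, $\nu$ rows of $Y$ have mean zero. Call them the *error rows*.

**Theorem 7.1.** In a SUR model with $\nu\ge Cp$, the Stein rate of Theorem 5.1 is attained by a non-iterative estimator computed by linear algebra. If also $\nu\ge n/2$, the rate of Theorem 6.1 is attained by Zellner's estimator, with $\Sigma$ estimated by the sample covariance $S$ of the error rows.

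**Proof.** For the second claim, repeat the proof of Theorem 6.1 with the single operator $T=I\otimes(S^{-1}-I)$. The projection onto the error rows takes the place of $Q_a$, and (A3) takes the place of (5.1).

For the first claim we use Rao's (1971) quadratic unbiased estimator. Compute a sample covariance from $\lfloor\nu/2\rfloor$ error rows, remove those rows, and change coordinates so that this covariance is $I$. Condition on the removed rows. Each $\nu_k$ has fallen by at most half, so we keep the same notation for the remaining model.

Let $Q$ project onto $\mathcal U^\perp$. Define an operator $J$ on symmetric matrices by
$$\langle JA,B\rangle:=\operatorname{tr}Q(I\otimes A)Q(I\otimes B).$$
The matrix $(QY)'(QY)$ has mean $J\Sigma$ and covariance operator at most $2\|\Sigma\|^2J$. We show below that $J$ is invertible, so $\bar\Sigma:=J^{-1}[(QY)'(QY)]$ satisfies
$$E\|\bar\Sigma-\Sigma\|_F^2\le2\|\Sigma\|^2\operatorname{tr}J^{-1}.\tag{7.2}$$

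Let $V$ consist of $j$ leading orthonormal eigenvectors of a symmetric $A$. The matrices $HV'$ with $H\perp\mathcal UV$ form a subspace of $\mathcal U^\perp$ of dimension at least $m_j$. By the Courant–Fischer theorem, $Q(I\otimes A)Q$ has at least $m_j$ eigenvalues that are $\ge\lambda_j^+$. The same holds for $-A$. Hence, for each $k$,
$$\langle JA,A\rangle\ge\sum_j\nu_j\big[\max(\lambda_j^+,0)^2+\max(\lambda_j^-,0)^2\big]\ge\nu_k\big(\|A\|_F^2-2(k-1)\|A\|^2\big).$$
In particular $J\ge\nu_1I$.

By (A3), every space of symmetric matrices of dimension at least $Cpk$ contains some $A\ne0$ with $\|A\|_F^2\ge4k\|A\|^2$. So fewer than $Cpk$ eigenvalues of $J$ lie below $\nu_k/2$. Summing over successive blocks of $Cp$ eigenvalues gives
$$\operatorname{tr}J^{-1}\le Cp\sum_k1/\nu_k.$$

Finally, obtain $\hat\Sigma$ by truncating the eigenvalues of $\bar\Sigma$ to $[\frac12,2]$. If $\frac12I\le\Sigma\le2I$, truncation does not increase the Frobenius error, so $L\le C\|\bar\Sigma-\Sigma\|_F^2$ and (7.2) applies. By (A3) the complementary event has probability at most $2e^{-c\nu}$. On it, $L\le Cp\max(\|\Sigma\|,\|\Sigma^{-1}\|)$, so it contributes at most $Cp/\nu$ to the risk. ∎

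## Appendix: Standard Results.

**(A1)** (Hunt–Stein theorem; cf. Kiefer (1957).) Suppose a dominated estimation problem is invariant under a group of translations. Suppose also that the loss is nonnegative and convex in the action, with compact sublevel sets. Then the minimax risk equals the infimum of the maximal risk over nonrandomized equivariant estimators.

**(A2)** (Cf. Vershynin (2018), Ch. 2.) For independent standard normal $Z_j$, constants $|a_j|\le1$, and $b\ge2$, the $L^b$ norm of $\sum_{j\le m}a_j(Z_j^2-1)$ is at most $C(\sqrt{bm}+b)$. The gamma integral gives $E(\chi^2_\nu/\nu)^{\pm\nu/4}\le C^\nu$. It also gives $\int|u'\theta|^p\,d\omega\ge c^p$ for unit vectors $u\in\mathbb R^p$.

**(A3)** (Cf. Vershynin (2018), Ch. 4, and Chen and Dongarra (2005) for the inverse.) Let $mS$ be Wishart with $m$ degrees of freedom and scale $I_p$. If $m\ge p$, then $E\|S\|\le C$. If $m\ge Cp$, then
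$$P(\|S^{\pm1}-I\|>\tfrac12)\le2e^{-cm},\qquad E\|S^{\pm1}-I\|^4\le C(p/m)^2.$$
A standard normal element $A$ of an $a$-dimensional space of symmetric $p\times p$ matrices has $E\|A\|_F^2=a$ and $E\|A\|^2\le Cp$. The last bound follows from the case of the full space by Jensen's inequality.

**(A4)** Let $Z$ be standard normal in $\mathbb R^m$, and let $\mathcal Z$ be a semialgebraic set of positive codimension. Then $E\log^+(1/\operatorname{dist}(Z,\mathcal Z))$ is bounded in terms of the size of a formula defining $\mathcal Z$, whatever its real coefficients.

Indeed, by quantifier elimination $\mathcal Z$ lies in the zero set of a polynomial $F$ of bounded degree $b$, normalized so that $EF(Z)^2=1$. When the distance is at most 1,
$$|F(Z)|\le C_{m,b}(1+|Z|)^b\operatorname{dist}(Z,\mathcal Z).$$
The claim follows from the bound $P(|F(Z)|\le t)\le Cbt^{1/b}$ of Carbery and Wright (2001).

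**(A5)** (Anderson and Duffin (1969).) The parallel sum $(A_0^{-1}+\dots+A_h^{-1})^{-1}$ is a jointly concave function of the positive definite matrices $A_0,\dots,A_h$.
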